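# Adversarial Quantum Machine Learning: A Second-Moment Proof of the Information-Theoretic Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adversarial training protects a quantum classifier by optimizing it against worst-case perturbations of its input state. For full-rank embeddings and small attacks in $p$-Schatten distance, with $p=1$ or $p=\infty$, Georgiou, Jose and Simeone bounded the resulting generalization error by the sum of a 2-Rényi information term and a term linear in the attack budget. This paper gives a short, self-contained proof of their result. The adversarial loss is written as a linear function of the clean state, defined by observables whose squares sum to at most twice the identity. One Cauchy–Schwarz inequality and the variance of a sample mean then control all measurements at once, and McDiarmid's inequality concludes the argument. No Rademacher complexity, Khintchine inequality or explicit optimal attack is needed. The bound obtained is at most half of the original one, holds for every $p\in[1,\infty]$ and every class distribution, and depends on neither the budget nor the number of classes.

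## I. Introduction

*Motivation*: A quantum classifier encodes an input $x$ in a state $\rho(x)$ and measures that state to predict a label. An adversary that slightly alters the state can degrade the prediction, and a common defense is to train on the worst-case loss [1]. The defense is useful only if this loss generalizes from the training set to new data. The main theorem of [2] shows that it does, at rate $1/\sqrt T$ in the number of examples $T$, when the attack budget is small relative to the eigenvalues of $\rho(x)$. Our aim is to prove this theorem as directly as possible.

*Related Work*: The proof in [2] splits an adversarial Rademacher complexity into a clean part and a perturbation part. The clean part is bounded by the result of [3], which rests on an operator Khintchine inequality (see also [4]). The perturbation part is bounded by constructing the optimal attack, separately for $p=1$ and $p=\infty$. The follow-up work [5, Theorem 4] treats all $p$ for binary classifiers defined by observables, again by adding an excess term to the clean Rademacher complexity.

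Two of our ingredients are borrowed. First, in this regime the optimal perturbation depends on the label but not on the input. This fact appears in [2], [5], and its classical counterpart for linear classifiers appears in [6]. Second, a weighted Cauchy–Schwarz inequality followed by a second-moment calculation is a standard technique in privacy amplification [7] and quantum soft covering [8]. An unweighted version is applied to binary measurements in [9]. What we add is a normalization of the adversarial loss across classes, which lets this technique handle the classifier and the attack in a single step.

*Main Contributions*: The results are as follows.

- We prove the main theorem of [2], uniformly over all measurements, in three short steps (Appendix A). The only external result is McDiarmid's inequality, which also underlies the Rademacher bound used in [2]. No result of [2] or [3] is assumed.
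- The same steps remove the budget term, the dependence on the number of classes, and the requirement of equiprobable classes.
- As by-products, we recover the Rademacher estimates of [2] and its bound for unrestricted budgets. We also show that, for two classes and small budgets, the attack leaves the generalization error exactly unchanged.

## II. Problem Formulation

This section fixes the notation, which follows [2].

### A. Quantum Classifiers

A discrete input $x$ and a label $c\in\{1,\dots,K\}$, with $K\ge2$, have joint distribution $P(x,c)$. The input is embedded in a $d\times d$ density matrix $\rho(x)$. A classifier is a positive operator-valued measure (POVM) $\Pi=\{\Pi_c\}_{c=1}^K$, with $\Pi_c\succeq0$ and $\sum_c\Pi_c=I$, and $\mathcal M$ denotes the set of all POVMs. The loss on a state $\lambda$ with label $c$ is

$$\ell(\Pi,\lambda,c)=1-\mathrm{Tr}(\Pi_c\lambda)\in[0,1].\tag{1}$$

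### B. Adversarial Attacks

Let $\|\cdot\|_p$ be the Schatten norm of order $p\in[1,\infty]$. A $p$-adversarial attack with budget $\epsilon\ge0$ yields the loss

$$\ell_{p,\epsilon}(\Pi,\rho(x),c)=\max_{\lambda:\,\|\rho(x)-\lambda\|_p\le\epsilon}\ell(\Pi,\lambda,c)\in[0,1],\tag{2}$$

where $\lambda$ ranges over density matrices.

### C. Adversarial Generalization Error

Given an i.i.d. training set $\mathcal T=\{(x_n,c_n)\}_{n=1}^T$, the adversarial generalization error is

$$\mathcal G_{p,\epsilon}(\Pi,\mathcal T)=\mathbb E_{P(x,c)}[\ell_{p,\epsilon}(\Pi,\rho(x),c)]-\frac1T\sum_{n=1}^T\ell_{p,\epsilon}(\Pi,\rho(x_n),c_n).\tag{3}$$

We write $\mathcal G(\Pi,\mathcal T)$ for the non-adversarial case $\epsilon=0$. Since a trained POVM depends on $\mathcal T$, the quantity to control is the uniform deviation

$$\mathcal U_{p,\epsilon}=\sup_{\Pi\in\mathcal M}|\mathcal G_{p,\epsilon}(\Pi,\mathcal T)|.\tag{4}$$

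## III. Preliminaries

We now state the theorem to be proved and the one tool that we import. The 2-Rényi mutual information between the input and its embedding is

$$I_2(X{:}Q)=2\log_2\mathrm{Tr}\,S,\qquad S=\Big(\sum_xP(x)\rho(x)^2\Big)^{1/2}.\tag{5}$$

Logarithms without a subscript are natural.

**Assumption 1.** There is a $\Delta\in(0,1/d]$ such that $\rho(x)\succeq\Delta I$ for all $x$.

We call the budget *admissible* if $\epsilon\le2\Delta$ when $p=1$, and if $\epsilon\le\Delta$ when $1<p\le\infty$.

**Theorem 1** (Georgiou *et al.* [2, Theorems 2 and 3]). *Let Assumption 1 hold, let the classes be equiprobable, and let $p\in\{1,\infty\}$ with an admissible budget. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $\Pi\in\mathcal M$ satisfy*

$$\mathcal G_{p,\epsilon}(\Pi,\mathcal T)\le\mathcal B+2d^{1-1/p}\sqrt{\frac KT}\,\epsilon,\tag{6}$$

*where*

$$\mathcal B=2\sqrt{\frac{2^{I_2(X:Q)}K}{T}}+\sqrt{\frac{2\log(2/\delta)}{T}}.\tag{7}$$

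**Lemma 1** (McDiarmid [10]). *Let $F$ be a real function of $T$ independent random variables, and suppose that changing any one of them changes $F$ by at most $1/T$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F\le\mathbb E[F]+\sqrt{\frac{\log(1/\delta)}{2T}}.$$

## IV. Uniform Bounds for Adversarially Trained Quantum Classifiers

This section explains the idea of the proof and then presents the results.

### A. Key Idea

The obstacle in (2) is the constraint $\lambda\succeq0$, which makes the set of allowed perturbations depend on $x$. For an admissible budget this constraint holds automatically. The attack therefore lowers the probability of a correct decision by an amount $h_c$ that depends on $\Pi_c$ but not on $x$.

We never compute $h_c$. The adversary cannot remove more probability than is present, so $h_c\le\mathrm{Tr}(\Pi_c\rho(x))$, and summing over the classes gives $\sum_ch_c\le1$. As a result, the observables $A_c=\Pi_c-h_cI$ that describe the attacked classifier satisfy $\sum_cA_c^2\preceq2I$. This single constraint is enough for the Cauchy–Schwarz inequality to eliminate the supremum over POVMs.

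### B. Main Results

The following theorem is proved in Appendix A.

**Theorem 2.** *Let Assumption 1 hold, and let $p\in[1,\infty]$ with an admissible budget. For any distribution $P(x,c)$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\Pi\in\mathcal M}|\mathcal G_{p,\epsilon}(\Pi,\mathcal T)|\le\sqrt{\frac{2\cdot2^{I_2(X:Q)}}{T}}+\sqrt{\frac{\log(1/\delta)}{2T}}=:\mathcal B^\star.\tag{8}$$

Since $K\ge2$, a term-by-term comparison of (7) and (8) gives $\mathcal B^\star\le\mathcal B/2$. **Hence Theorem 2 implies Theorem 1**, for both $p=1$ and $p=\infty$.

The remaining two results are not needed for Theorem 1. They show that the other estimates in [2, Sec. IV and Appendix A] also follow from this approach. Define

$$\eta=\tfrac12d^{1-1/p}\epsilon,\qquad\mathcal R_{p,\epsilon}=\mathbb E\Big[\sup_{\Pi\in\mathcal M}\frac1T\sum_{n=1}^T\sigma_n\ell_{p,\epsilon}(\Pi,\rho(x_n),c_n)\Big],$$

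where the $\sigma_n$ are i.i.d. uniform signs independent of $\mathcal T$. Let $\mathcal R$ be the value of the Rademacher complexity $\mathcal R_{p,\epsilon}$ at $\epsilon=0$.

**Proposition 1.** *Under the hypotheses of Theorem 2,*

$$\mathbb E\Big[\sup_{\Pi\in\mathcal M}|\mathcal G_{p,\epsilon}(\Pi,\mathcal T)-\mathcal G(\Pi,\mathcal T)|\Big]\le\eta\sqrt{\frac KT}\quad\text{and}\quad\mathcal R_{p,\epsilon}\le\mathcal R+\eta\sqrt{\frac KT}.\tag{9}$$

*If $K=2$, then $\mathcal G_{p,\epsilon}(\Pi,\mathcal T)=\mathcal G(\Pi,\mathcal T)$ for every $\Pi$ and every $\mathcal T$.*

The second inequality in (9) is the intermediate estimate of [2], with the excess term halved. The last claim concerns only the gap (3): the attack can raise the training and population risks, but it raises both by the same amount.

Finally, we drop Assumption 1 and the restriction on the budget.

**Theorem 3.** *For any embedding, any distribution $P(x,c)$, any $p\in[1,\infty]$, any $\epsilon\ge0$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

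$$\sup_{\Pi\in\mathcal M}|\mathcal G_{p,\epsilon}(\Pi,\mathcal T)|\le\mathcal B^\star+\eta.\tag{10}$$

This implies [2, Theorem 4], whose additive terms are at least $\epsilon\sqrt{2d}$ for $p=1$ and at least $2d\epsilon$ for $p=\infty$. The corresponding values of $\eta$ are $\epsilon/2$ and $d\epsilon/2$.

## V. Example and Final Remarks

Consider two equiprobable classes and a qubit embedding whose states have eigenvalues $\Delta$ and $1-\Delta$ and average to $I/2$. Then $\rho(x)^2=\rho(x)-\Delta(1-\Delta)I$, so that $2^{I_2(X:Q)}=2-4\Delta(1-\Delta)$. For $\Delta=0.05$, $p=1$, $\epsilon=0.08$ and $\delta=0.05$, the bound (6) is about $6.75/\sqrt T$, while (8) is about $3.13/\sqrt T$.

The binary experiment in [2, Sec. VI] reports a gap between the adversarial and non-adversarial errors. This does not conflict with Proposition 1. The depolarized qubit embedding specified there, with noise strength $q=0.05$, has minimum eigenvalue $q/2=0.025$ rather than the stated $0.05$. Neither of the budgets tested, $0.08$ and $0.12$, is then admissible.

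Beyond admissible budgets, the shift $h_c$ can depend on $x$, and the term $\eta$ in (10) does not decay with $T$. Decaying bounds for that regime, with an additional dependence on $d$, are derived via covering numbers in [5]. We do not address whether (8) extends to it.

## Appendix A: Proof of Theorem 2

### A. The Adversarial Loss Is Linear in the State

Let $\mathcal D$ be the set of traceless Hermitian matrices $\tau$ with $\|\tau\|_p\le\epsilon$. Every $\tau\in\mathcal D$ satisfies $\|\tau\|_\infty\le\Delta$. For $p>1$, this follows from $\|\tau\|_\infty\le\|\tau\|_p$. For $p=1$, it holds because the positive and the negative eigenvalues of $\tau$ each have total magnitude $\|\tau\|_1/2\le\Delta$. By Assumption 1, the states allowed in (2) are therefore exactly $\rho(x)-\tau$ with $\tau\in\mathcal D$.

Setting $h_c=\max_{\tau\in\mathcal D}\mathrm{Tr}(\Pi_c\tau)\ge0$ and $A_c=\Pi_c-h_cI$, we obtain, for all $x$ and $c$,

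$$1-\ell_{p,\epsilon}(\Pi,\rho(x),c)=\mathrm{Tr}(\Pi_c\rho(x))-h_c=\mathrm{Tr}(A_c\rho(x)).\tag{11}$$

The left-hand side is nonnegative, so summing over $c$ at any fixed $x$ gives $\sum_ch_c\le1$. Using $0\preceq\Pi_c\preceq I$ and $0\le h_c\le1$, we get

$$\sum_cA_c^2=\sum_c\big(\Pi_c^2-2h_c\Pi_c+h_c^2I\big)\preceq\sum_c(\Pi_c+h_cI)\preceq2I.\tag{12}$$

### B. Second Moment

Define the Hermitian matrices

$$Y_{n,c}=\mathbf 1(c_n=c)\,\rho(x_n),\qquad Z_c=\frac1T\sum_{n=1}^T\big(Y_{n,c}-\mathbb E[Y_{n,c}]\big).$$

By (3) and (11), we have $\mathcal G_{p,\epsilon}(\Pi,\mathcal T)=\sum_c\mathrm{Tr}(A_cZ_c)$. The matrix $S$ in (5) is positive definite by Assumption 1. The Cauchy–Schwarz inequality for the tuples $(A_cS^{1/2})_c$ and $(Z_cS^{-1/2})_c$, in the Hilbert–Schmidt inner product, gives

$$\mathcal G_{p,\epsilon}(\Pi,\mathcal T)^2\le\mathrm{Tr}\Big(S\sum_cA_c^2\Big)\,\mathrm{Tr}\Big(S^{-1}\sum_cZ_c^2\Big)\le2\,\mathrm{Tr}(S)\,\mathrm{Tr}\Big(S^{-1}\sum_cZ_c^2\Big),\tag{13}$$

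where the last step uses (12). The right-hand side does not involve $\Pi$, so it also bounds $\mathcal U_{p,\epsilon}^2$.

The summands of $Z_c$ are independent and centered, so the cross terms in $\mathbb E[Z_c^2]$ vanish. Since $\sum_cY_{1,c}^2=\rho(x_1)^2$, it follows that

$$\sum_c\mathbb E[Z_c^2]=\frac1T\sum_c\Big(\mathbb E[Y_{1,c}^2]-(\mathbb E[Y_{1,c}])^2\Big)\preceq\frac1T\mathbb E[\rho(x_1)^2]=\frac{S^2}{T}.\tag{14}$$

Taking expectations in (13) yields

$$(\mathbb E[\mathcal U_{p,\epsilon}])^2\le\mathbb E[\mathcal U_{p,\epsilon}^2]\le\frac{2(\mathrm{Tr}\,S)^2}{T}=\frac{2\cdot2^{I_2(X:Q)}}{T}.\tag{15}$$

### C. Concentration

The loss (2) lies in $[0,1]$, so changing one training example changes $\mathcal U_{p,\epsilon}$ by at most $1/T$. Lemma 1 and (15) give (8). $\blacksquare$

## Appendix B: Proof of Proposition 1

For any POVM and any $\tau\in\mathcal D$, the condition $\mathrm{Tr}\,\tau=0$ and Hölder's inequality give

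$$\mathrm{Tr}(\Pi_c\tau)=\mathrm{Tr}\big((\Pi_c-I/2)\tau\big)\le\tfrac12\|\tau\|_1\le\eta.\tag{16}$$

Hence $0\le h_c\le\eta$. By (11), we have $\ell_{p,\epsilon}=\ell+h_c$, and so

$$\mathcal G_{p,\epsilon}(\Pi,\mathcal T)-\mathcal G(\Pi,\mathcal T)=\sum_ch_cV_c,\qquad V_c=P(c)-\frac1T\sum_{n=1}^T\mathbf 1(c_n=c).\tag{17}$$

Since $\mathbb E[V_c^2]\le P(c)/T$, we obtain

$$\mathbb E\Big[\sup_{\Pi}\Big|\sum_ch_cV_c\Big|\Big]\le\eta\sum_c\sqrt{\frac{P(c)}{T}}\le\eta\sqrt{\frac KT},\tag{18}$$

which is the first inequality in (9).

For the second inequality, the sums defining $\mathcal R_{p,\epsilon}$ and $\mathcal R$ differ by $\sum_ch_cV'_c$, where $V'_c=T^{-1}\sum_n\sigma_n\mathbf 1(c_n=c)$. As $\mathbb E[(V_c')^2]=P(c)/T$, the bound (18) holds with $V'_c$ in place of $V_c$, and the claim follows.

If $K=2$, then $\mathrm{Tr}(\Pi_2\tau)=\mathrm{Tr}(\Pi_1(-\tau))$ and $\mathcal D=-\mathcal D$, so $h_1=h_2$. Because $V_1+V_2=0$, the difference (17) is zero. $\blacksquare$

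## Appendix C: Proof of Theorem 3

We first check that (8) holds at $\epsilon=0$ without Assumption 1. In this case (11) and (12) hold with $h_c=0$. If $S$ is singular, use the weight $S_t=S+tI$, with $t>0$, in (13). Together with (14), this gives

$$\mathbb E[\mathcal U_{p,0}^2]\le\frac2T\,\mathrm{Tr}(S_t)\,\mathrm{Tr}(S_t^{-1}S^2)\le\frac2T\,\mathrm{Tr}(S_t)\,\mathrm{Tr}(S).$$

Letting $t\to0$ recovers (15), and the concentration step is unchanged.

Now let $\epsilon\ge0$ be arbitrary. Every state $\lambda$ allowed in (2) satisfies $\rho(x)-\lambda\in\mathcal D$, and $\lambda=\rho(x)$ is always allowed. Inequality (16), which does not use Assumption 1, therefore gives $0\le\ell_{p,\epsilon}-\ell\le\eta$ on every example. Thus $\mathcal G_{p,\epsilon}-\mathcal G$ is the difference of two averages that lie in $[0,\eta]$. It follows that $\mathcal U_{p,\epsilon}\le\mathcal U_{p,0}+\eta$, which proves (10). $\blacksquare$
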